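\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{observation}[lemma]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathop{\mathrm{E}}}
\newcommand{\Var}{\mathop{\mathrm{Var}}}
\newcommand{\Geo}{\mathrm{Geo}}
\newcommand{\CDF}{\mathrm{CDF}}
\newcommand{\low}{\textup{\textsc{low}}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}

\title{A short proof of optimal mass estimation\\ in the conditional sampling model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adar, Fischer and Levi (SODA 2026) proved that $O(\log\log N)+\mathrm{poly}(1/\eps,1/c)$ conditional samples suffice to estimate the mass of a given element within a $(1\pm\eps)$-factor. Here $N$ is the domain size, and the algorithm may give up on the lightest elements, whose total mass is below $c$.

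We give a short, self-contained proof of their theorem. Instead of classifying elements as light or heavy, our algorithm compares two elements using a single sample. Its binary search takes one sample per step and never backtracks, and its analysis needs no tail bound beyond the inequalities of Markov and Chebyshev.

The resulting bound is also stronger. The algorithm draws at most $\ceil{\log_2\log_2 N}+O(1/(\eps^2c))$ samples in every run, which is optimal up to a constant factor in all three parameters.
\end{abstract}

\section{Introduction}

Distribution testing asks what can be learned about an unknown distribution $\mu$ over $\Omega=\{1,\ldots,N\}$ from few samples. With ordinary samples, even testing uniformity has a cost polynomial in $N$. The conditional sampling model \cite{CFGM16,CRS15} avoids such costs by letting the algorithm choose, before each sample, a set on which $\mu$ is conditioned.

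Many algorithms in this model rest on one subroutine: given $x\in\Omega$, approximate $\mu(x)$ within a $(1\pm\eps)$-factor. The subroutine may give up when the elements that are no heavier than $x$ have total mass less than $c$. The main theorem of Adar, Fischer and Levi \cite[Theorem 4.1]{AFL26} states that, for $\eps<1/10$ and $c<1/16$, this can be done using
\begin{equation}\label{eq:afl}
O(\log\log N)+O\left(\log\frac1{\eps c}\cdot\left(\frac{1}{\eps^2(w_x+c)}+\frac{\log^5\eps^{-1}}{\eps^4(w_x+\eps/\log\eps^{-1})}\right)\right)
\end{equation}
samples in expectation. The weight $w_x$ is defined through their algorithm. It counts the mass of every $y$ with $\mu(y)\le\mu(x)$, and a fraction of the mass of every $y$ with $\mu(x)<\mu(y)<1.2\mu(x)$. In particular,
\begin{equation}\label{eq:wx}
w_x\le\mu(\{y:\mu(y)\le1.2\mu(x)\}).
\end{equation}

Their proof, which is the only one we know of, occupies five sections and a technical appendix. In this work we derive the theorem from one identity and three short lemmas. The proof uses no result of \cite{AFL26} and no result on noisy binary search.

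\subsection{Summary of our results}

\paragraph{Table of results} The entries below are expected sample complexities. Our bound in the first row also holds in every run. Throughout, $\log$ denotes the base-$2$ logarithm.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Element & \cite{AFL26} & This work\\
\hline
all $x$ & $O(\log\log N)+\tilde O\left(\frac1{\eps^2c}+\frac1{\eps^5}\right)$ & $\ceil{\log\log N}+O\left(\frac1{\eps^2c}\right)$\\
\hline
$x\sim\mu$ & $O(\log\log N)+\frac1{\eps^4}\,\mathrm{polylog}\frac1{\eps c}$ & $\ceil{\log\log N}+O\left(\frac{\log(2/c)}{\eps^2}\right)$\\
\hline
\end{tabular}
\end{center}

\paragraph{Single-element mass estimation} We keep all the guarantees of the original theorem, including the dependence of the cost on the individual element.

\begin{theorem}[Informal statement of Theorem \ref{th:main} and Corollary \ref{cor:afl}]
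The mass estimation task can be solved using $\ceil{\log\log N}+O\left(\frac1{\eps^2(w_x+c)}\right)$ conditional samples in expectation, without ever conditioning on a set of mass zero.
\end{theorem}

\paragraph{Optimality} An $\Omega(\log\log N)$ lower bound appears in \cite{AFL26}, and we do not reprove it. A standard two-point argument (Observation \ref{obs:lower}) shows that the $1/(\eps^2c)$ term is needed as well.

\subsection{Related work}

Mass estimators of polylogarithmic cost appear in \cite{CFGM16,CRS15,KMP25}. In their equivalence tester, Falahatgar, Jafarpour, Orlitsky, Pichapati and Suresh \cite{FJOPS15} compare an element against a random set, prune the heavy members of that set using pair queries, and find the right density by a binary search over its exponent.

The closest work is \cite{AFL26}, whose three-stage outline we keep: estimate a reference mass, find a density $\alpha$, and use random sets of density $\alpha$ to estimate the ratio of the reference mass to $\mu(x)$. Two further ideas come from there. One is to measure the reference mass by waiting for a fixed number of successes, with a give-up limit. The other is the way in which sets of mass zero are avoided.

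Binary search over the exponent of a sampling rate is classical in multiple-access channels \cite{Wil86}. It is run with a single test per step in group testing, to estimate the number of defectives (\cite{FJOPS16}, see also \cite[Section 4]{BBH17}). We show that this plain search also works with conditional samples from an arbitrary distribution. Sampling from one set until a distinguished element appears, which yields geometric counts whose means are ratios of masses, is the epoch technique of \cite{AAGZ19} for multinomial logit bandits. Waiting times are used for mass estimation in \cite{KMP25} too.

\section{Overview}

\subsection{Technical overview}

The reference mass in \cite{AFL26} is that of a \emph{target set}, which contains the elements lighter than $x$ and none that are much heavier. Membership in this set must be tested with very small error, and the answers must be kept consistent between queries.

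We use no such set. A \emph{duel} between $x$ and $y$ is one sample conditioned on $\{x,y\}$, and the sampled element wins. Let $v$ be the probability that $x$ wins against an opponent drawn from $\mu$. Let $r$, the \emph{rank} of $x$, be one plus the expected number of losses if $x$ were to duel every other element once. A one-line calculation gives
\[\mu(x)=v/r.\]
We estimate $v$ by holding duels, so it remains to estimate $r\in[1,N]$.

\paragraph{A rough estimate} Let $A$ consist of $x$ and of every other element independently with probability $\alpha$. A sample conditioned on $A$ differs from $x$ with probability at most $\alpha r$, and equals $x$ with probability at most $1/(\alpha r)$. This holds without removing the heavy elements from $A$. So one sample compares $\alpha$ with $1/r$, and over the powers of two its error probability decays geometrically with the distance from $1/r$. As these errors are summable, ordinary binary search finds $\alpha=\Theta(1/r)$. This replaces the comparator and the random-walk search of \cite{AFL26}.

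\paragraph{An accurate estimate} We sample from $A$ until $x$ appears, let $x$ duel each of the earlier samples, and count its wins. The count has mean exactly $\alpha(r-1)$. A heavy element is drawn often but is rarely beaten, so no member of $A$ adds more than $1$ to the conditional mean of the count. For $\alpha=\Theta(1/r)$ the variance is therefore $O(1)$, and an average of $O(1/\eps^2)$ counts suffices. This replaces the nested estimation, the truncation and the moment generating function bounds of \cite{AFL26}.

\subsection{Organization of the paper}

Section \ref{sec:prelims} defines the task and proves the identity above. Section \ref{sec:alg} states the guarantees of two subroutines and derives the main theorem from them. These guarantees are proved in Sections \ref{sec:alpha} and \ref{sec:rank}. Section \ref{sec:lower}, which is not needed for the main theorem, concerns optimality.

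\section{Preliminaries}\label{sec:prelims}

\subsection{Distribution access oracles and tasks}

Let $N\ge2$ and $\eps,c\in(0,1)$. We write $(1\pm\eps)a$ for the interval $[(1-\eps)a,(1+\eps)a]$. All constants hidden by $O(\cdot)$ are absolute.

\begin{definition}[Conditional sampling oracle]
Given $A\subseteq\Omega$ with $\mu(A)>0$, the oracle returns each $y\in A$ with probability $\mu(y)/\mu(A)$, using fresh randomness. Every call counts as one sample, including calls with $A=\Omega$.
\end{definition}

\begin{definition}[The $(\eps,c)$-estimation task, \cite{AFL26}]
Let $\CDF_\mu(x)=\mu(\{y:\mu(y)\le\mu(x)\})$. Given $x\in\Omega$, the algorithm must return, with probability at least $2/3$:
\begin{itemize}
\item the symbol \low, if $\CDF_\mu(x)=0$ (equivalently, if $\mu(x)=0$);
\item either \low\ or a number in $(1\pm\eps)\mu(x)$, if $0<\CDF_\mu(x)<c$;
\item a number in $(1\pm\eps)\mu(x)$, if $\CDF_\mu(x)\ge c$.
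\end{itemize}
\end{definition}

\subsection{Paper-specific notations}

Fix $x\in\Omega$ and let $p=\mu(x)$.

\begin{definition}[Duels and $v$, the winning probability]
A \emph{duel against $y$} is one sample conditioned on $\{x,y\}$, and $x$ \emph{wins} if this sample is $x$. In particular, $x$ always wins against itself. We denote by $v=v_x$ the probability that $x$ wins a duel against $y\sim\mu$. Note that $v=0$ if $p=0$.
\end{definition}

\begin{definition}[$r$, the rank]
Assume that $p>0$. For $y\ne x$, let $q_y=\frac{\mu(y)}{p+\mu(y)}$ be the probability that $x$ loses a duel against $y$. The \emph{rank} of $x$ is $r=1+\sum_{y\ne x}q_y$. Note that $1\le r\le N$.
\end{definition}

\begin{definition}[$\alpha$-filter set]
For $0<\alpha\le1$, an \emph{$\alpha$-filter set} is a random subset of $\Omega$ that contains $x$, and contains each other element independently with probability $\alpha$. Drawing it costs no samples.
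\end{definition}

\begin{observation}\label{obs:identity}
If $p>0$, then $v=pr$.
\end{observation}
\begin{proof}
For every $y\ne x$,
\begin{equation}\label{eq:balance}
\mu(y)(1-q_y)=\frac{p\,\mu(y)}{p+\mu(y)}=p\,q_y.
\end{equation}
Hence $v=p+\sum_{y\ne x}\mu(y)(1-q_y)=pr$.
\end{proof}

\begin{observation}\label{obs:cdf}
For every $t\ge1$, $v\ge\frac1{1+t}\,\mu(\{y:\mu(y)\le tp\})$. In particular, $v\ge\frac12\CDF_\mu(x)$.
\end{observation}
\begin{proof}
If $p=0$, then both sides vanish. Otherwise, $x$ wins against every $y$ in this set with probability at least $\frac{p}{p+tp}=\frac1{1+t}$.
\end{proof}

Finally, $\Geo(s)$ denotes the distribution of the number of independent trials of success probability $s$, up to and including the first success. Its mean is $1/s$ and its variance is $(1-s)/s^2$.

\section{Our algorithm}\label{sec:alg}

\begin{theorem}\label{th:main}
For every $\mu$ and every $x\in\Omega$, Algorithm \ref{alg:main} solves the $(\eps,c)$-estimation task and never conditions on a set of mass zero. Its expected number of samples is at most
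\[\ceil{\log\log N}+O\left(\frac1{\eps^2(v_x+c)}\right),\]
and no run draws more than $\ceil{\log\log N}+O(1/(\eps^2c))$ samples.
\end{theorem}

\begin{corollary}[The main theorem of \cite{AFL26}, strengthened]\label{cor:afl}
For every $x$, the expected cost of Algorithm \ref{alg:main} is at most $\ceil{\log\log N}+O\left(\frac1{\eps^2(w_x+c)}\right)$. In particular, it is bounded by \eqref{eq:afl}.
\end{corollary}
\begin{proof}
By \eqref{eq:wx} and Observation \ref{obs:cdf} with $t=1.2$, we have $v_x\ge w_x/2.2$.
\end{proof}

\begin{corollary}
If $x$ is drawn from $\mu$, then the expected cost of Algorithm \ref{alg:main} is at most $\ceil{\log\log N}+O(\eps^{-2}\log(2/c))$.
\end{corollary}
\begin{proof}
List $\Omega$ as $x_1,\ldots,x_N$ by non-decreasing mass, and let $F_i=\sum_{j\le i}\mu(x_j)$. Observation \ref{obs:cdf} gives $v_{x_i}\ge F_i/2$, so
\[\E_{x\sim\mu}\left[\frac1{v_x+c}\right]\le2\sum_{i=1}^N\frac{F_i-F_{i-1}}{F_i+c}\le2\int_0^1\frac{du}{u+c}=2\ln\left(1+\frac1c\right).\qedhere\]
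\end{proof}

The algorithm has two subroutines. The first one, analyzed in Section \ref{sec:alpha}, finds the order of magnitude of the rank.

\begin{lemma}[\textsf{Find-$\alpha$}]\label{lem:alpha}
Assume that $p>0$. Algorithm \ref{alg:alpha} draws at most $\ceil{\log\log N}$ samples and returns some $0<\alpha\le1$. With probability at least $5/6$, it satisfies $\frac1{48}\le\alpha r\le24$.
\end{lemma}

The second one, analyzed in Section \ref{sec:rank}, is an unbiased estimator of the rank. Its parameter $\alpha$ trades variance against cost.

\begin{lemma}[\textsf{Estimate-rank}]\label{lem:rank}
Assume that $p>0$ and let $0<\alpha\le1$. The output of Algorithm \ref{alg:rank} has mean $r$ and variance at most $r^2+3r/\alpha$. The expected number of samples that it draws is at most $1+2\alpha r/v$.
\end{lemma}

\begin{algo}[$\textsf{Estimate-mass}(\eps,c;x)$]\label{alg:main}
Let $M=\ceil{30000/\eps^2}$ and $L=\ceil{3M/c}$.
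\begin{enumerate}
\item Repeatedly draw $y\sim\mu$ and hold a duel against $y$, until $x$ has won $M$ times. Let $T$ be the number of duels. If $L$ duels do not suffice, stop and return \low.
\item Let $\alpha\gets\textsf{Find-$\alpha$}(x)$.
\item Let $\hat r$ be the average of $M$ independent calls to $\textsf{Estimate-rank}(x,\alpha)$. If $800T$ samples in total do not suffice for these calls, stop and return \low.
\item Return $\hat p=(M/T)/\hat r$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Sets of mass zero.} Every set used in Step 1 is $\Omega$ or contains an element drawn from $\mu$. If $p=0$, then $x$ never wins, and the algorithm correctly returns \low\ after $2L=O(1/(\eps^2c))$ samples. From now on assume that $p>0$. All sets used by the two subroutines contain $x$, so they have positive mass.

\emph{Complexity.} If Step 1 holds $D$ duels, then the whole run draws at most $\ceil{\log\log N}+802D$ samples. We always have $D\le L$. Also $\E[D]\le M/v$, since this is the expected waiting time for $M$ wins. Both bounds follow, as $\min\{L,M/v\}=O(M/(v+c))$.

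\emph{Correctness.} Consider the run in which the limits in Steps 1 and 3 are ignored, which halts with probability $1$. Let $T,\alpha,\hat r,\hat p$ refer to this run, and let $Q$ be the number of samples in its Step 3. The actual algorithm returns $\hat p$ if $T\le L$ and $Q\le800T$, and returns \low\ otherwise.

By Lemma \ref{lem:alpha}, $\frac1{48}\le\alpha r\le24$ except with probability $1/6$. Condition on any such value of $\alpha$, which does not affect the distribution of $T$. By Lemma \ref{lem:rank}, each call in Step 3 has mean $r$, variance at most $145r^2$, and expected cost at most $1+48/v\le49/v$. The variable $T$ is a sum of $M$ independent $\Geo(v)$ variables, so it has mean $M/v$ and variance at most $M/v^2$. By Chebyshev's and Markov's inequalities,
\begin{gather*}
\Pr\left[T\notin\left(1\pm\frac\eps4\right)\frac Mv\right]+\Pr\left[\hat r\notin\left(1\pm\frac\eps4\right)r\right]\le\frac{16+16\cdot145}{\eps^2M}<\frac1{12},\\
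\Pr\left[Q>\frac{600M}v\right]\le\frac{49}{600}<\frac1{12}.
\end{gather*}
Overall, with probability at least $1-\frac16-\frac1{12}-\frac1{12}=\frac23$, none of these three events occurs. In that case $v/r=p$ (Observation \ref{obs:identity}) gives
\[(1-\eps)p\le\frac p{(1+\eps/4)^2}\le\hat p\le\frac p{(1-\eps/4)^2}\le(1+\eps)p,\]
so the output is either \low\ or an accurate estimate. Moreover, $T\ge\frac34M/v$ implies $Q\le800T$. If $\CDF_\mu(x)\ge c$, then $v\ge c/2$ by Observation \ref{obs:cdf}, so also $T\le\frac54M/v\le L$, and the output is $\hat p$.
\end{proof}

\section{Finding \texorpdfstring{$\alpha$}{alpha}}\label{sec:alpha}

An \emph{$\alpha$-probe} draws a fresh $\alpha$-filter set $A$ and returns one sample conditioned on $A$. Before proving Lemma \ref{lem:alpha}, we show that a probe compares $\alpha$ with $1/r$.

\begin{lemma}\label{lem:probe}
Assume that $p>0$, and let $P$ be the probability that an $\alpha$-probe returns $x$. Then $1-P\le\alpha r$ and $P\le1/(\alpha r)$.
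\end{lemma}
\begin{proof}
Fix $y\ne x$. Conditioned on containing $y$, the filter set is distributed like $A\cup\{y\}$. The probe therefore returns $y$ with probability
\[P_y=\alpha\E\left[\frac{\mu(y)}{\mu(A\cup\{y\})}\right]=\alpha q_y\E\left[\frac{p+\mu(y)}{\mu(A\cup\{y\})}\right].\]
Since $x\in A$, we always have
\[\frac p{\mu(A)}\le\frac{p+\mu(y)}{\mu(A)+\mu(y)}\le\frac{p+\mu(y)}{\mu(A\cup\{y\})}\le1.\]
The leftmost term has expectation $P$, so $\alpha q_yP\le P_y\le\alpha q_y$. Summing over $y\ne x$,
\[\alpha(r-1)P\le1-P\le\alpha(r-1).\]
The right inequality gives the first claim. The left one gives $\alpha rP\le\alpha(r-1)P+P\le1$.
\end{proof}

\begin{algo}[$\textsf{Find-$\alpha$}(x)$]\label{alg:alpha}
Start with $\ell\gets0$ and $h\gets\ceil{\log N}$.
\begin{enumerate}
\item While $h-\ell>1$: let $k\gets\lfloor(\ell+h)/2\rfloor$ and make a $2^{-k}$-probe. If it returns $x$, set $h\gets k$. Otherwise set $\ell\gets k$.
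\item Return $\alpha=2^{-h}$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Lemma \ref{lem:alpha}]
The search makes at most $\ceil{\log\ceil{\log N}}=\ceil{\log\log N}$ probes. Call a $2^{-k}$-probe \emph{misleading} if it returns $x$ although $2^k<r/24$, or returns another element although $2^k>24r$. No value of $k$ is probed twice, and every probe uses fresh randomness. By Lemma \ref{lem:probe} and a union bound over all $k$, the probability that the search makes a misleading probe is at most
\[\sum_{k\,:\,2^k<r/24}\frac{2^k}r+\sum_{k\,:\,2^k>24r}\frac r{2^k}\le\frac2{24}+\frac2{24}=\frac16.\]
The inequalities $2^\ell\le24r$ and $2^h\ge r/24$ hold initially, as $1\le r\le N$, and every probe that is not misleading preserves them. At the end $h=\ell+1$, so they give $r/24\le2^h\le48r$.
\end{proof}

\section{Estimating the rank using \texorpdfstring{$\alpha$}{alpha}}\label{sec:rank}

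It remains to prove Lemma \ref{lem:rank}.

\begin{algo}[$\textsf{Estimate-rank}(x,\alpha)$]\label{alg:rank}
Draw an $\alpha$-filter set $A$, set $Z\gets0$, and repeat:
\begin{enumerate}
\item Draw $y$ conditioned on $A$. If $y=x$, stop and return $1+Z/\alpha$.
\item Hold a fresh duel against $y$, even if $y$ was seen before. If $x$ wins, set $Z\gets Z+1$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
Let $S=\sum_{y\in A\setminus\{x\}}q_y$. Elements join $A$ independently and $0\le q_y\le1$, so
\[\E[S]=\alpha(r-1),\qquad\Var[S]=\alpha(1-\alpha)\sum_{y\ne x}q_y^2\le\alpha r.\]
Given $A$, the iterations are independent and identically distributed. Each one stops the loop with probability $p/\mu(A)$, and by \eqref{eq:balance} it increases $Z$ with probability
\[\sum_{y\in A\setminus\{x\}}\frac{\mu(y)}{\mu(A)}(1-q_y)=\frac p{\mu(A)}\cdot S.\]
Disregarding the iterations that do neither, we see that $Z+1\sim\Geo\left(\frac1{1+S}\right)$ given $A$. Thus $\E[Z\mid A]=S$ and $\Var[Z\mid A]=S+S^2$. It follows that $\E[Z]=\alpha(r-1)$, and by the law of total variance,
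\[\Var[Z]=\E[S+S^2]+\Var[S]=\E[S]+(\E[S])^2+2\Var[S]\le\alpha^2r^2+3\alpha r.\]
So the output $1+Z/\alpha$ has mean $r$ and variance at most $r^2+3r/\alpha$.

Given $A$, the number of iterations is distributed as $\Geo(p/\mu(A))$, so its overall expectation is $\E[\mu(A)]/p\le1+\alpha/p$. The last iteration draws one sample and each of the others draws two. The expected cost is therefore at most $1+2\alpha/p$, which equals $1+2\alpha r/v$ by Observation \ref{obs:identity}.
\end{proof}

This completes the proof of Theorem \ref{th:main}.

\section{Lower bounds}\label{sec:lower}

\begin{observation}[Standard]\label{obs:lower}
Let $\eps\le1/4$ and $c\le1/2$. If an algorithm solves the $(\eps,c)$-estimation task and always draws at most $m$ samples, then $m\ge1/(81\eps^2c)$.
\end{observation}
\begin{proof}
Let $\mu_0$ and $\mu_1$ be supported on the same two elements $x,y$, with $\mu_0(x)=c$ and $\mu_1(x)=(1+3\eps)c$. In both cases the algorithm must estimate the mass of $x$, and the two ranges of valid answers are disjoint. The two distributions of its transcript are therefore at total variation distance at least $1/3$.

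A query that misses $x$ or $y$ is answered identically in the two cases. For any other query, the Kullback--Leibler divergence of the answer under $\mu_1$ from the answer under $\mu_0$ is at most the $\chi^2$-divergence, which is $\frac{(3\eps c)^2}{c(1-c)}\le18\eps^2c$. The chain rule and Pinsker's inequality give $1/3\le\sqrt{9m\eps^2c}$.
\end{proof}

It is shown in \cite[Section 10.1]{AFL26} that the $(\frac19,\frac19)$-estimation task requires $\Omega(\log\log N)$ samples. Together with Theorem \ref{th:main} and Observation \ref{obs:lower}, this determines the worst-case sample complexity of the task for all $\eps,c\le1/9$: it is $\Theta(\log\log N+1/(\eps^2c))$.

\end{document}
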